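\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\re}{Re}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{How many order parameters does a wide two-layer network need?\\
Sharp bounds for dimensionless dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arnaboldi, Stephan, Krzakala and Loureiro showed that the learning curve of a wide
two-layer network on Gaussian data is predicted to accuracy $\eps$ by about
$\eps^{-2}$ dimensionless ODEs. We determine how far this number can be reduced in
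their setting: an activation with two bounded derivatives, a bounded teacher and an
arbitrary isotropic initialisation. In the high-dimensional limit,
$\Theta(\log^2(1/\eps))$ order parameters are necessary and sufficient, and a
weighted version of their ODEs attains this count. In fixed input dimension
$d\geq2$, the worst-case count for a single-neuron teacher is
$\eps^{-2/(2d+3)+o(1)}$. The lower bounds hold for every stable description,
whatever its variables represent. The finite-$d$ and high-$d$ equations are thus
written in the same variables but have very different complexity, and irrelevant
inputs make training easier to describe.
\end{abstract}

\section{Introduction}

Much of the theory of learning in neural networks proceeds by replacing the weights
with a few order parameters. For a two-layer network with $p$ hidden units that
learns a teacher with $k$ units from Gaussian data in dimension $d$, the overlaps
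between weight vectors play this role \cite{saad,goldt,veiga,bgj}. They obey a
closed system of ODEs, but their number is quadratic in $p$. The mean-field limit
\cite{mmn,cb,mmm} removes the width, at the price of a PDE on $\R^d$.

Arnaboldi, Stephan, Krzakala and Loureiro \cite{askl} connected these two pictures.
For each neuron they keep only its overlaps with the teacher and the norm of its
remaining component. The resulting $p(k+1)$ ODEs predict the risk with error
$\tilde O(p^{-1/2})$, so accuracy $\eps$ costs $\tilde O(\eps^{-2})$ equations.
There is one version of these equations for each finite $d$, and a simpler one for
$d=\infty$.

Could a better choice of variables do the same job with far fewer equations,
perhaps a bounded number? Does the answer depend on $d$? We settle both questions.
Our \textbf{main contributions} are the following.
\begin{itemize}
\item For $d=\infty$, we compress the dimensionless ODEs to $O(\log^2(1/\eps))$
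weighted neurons. This requires no smoothness beyond that assumed in \cite{askl}.
\item We construct one activation and one teacher for which every stable
description of the high-dimensional dynamics needs $\Omega(\log^2(1/\eps))$ order
parameters.
\item In fixed dimension we show that no polylogarithmic bound holds. For $k=1$
the worst-case count is $\eps^{-2/(2d+3)+o(1)}$. For general $k$ the exponent lies
between $2/(2d+3)$ and $2/(2(d-k)+5)$.
\item We show that $O(\log^2(1/\eps))$ order parameters already suffice when
$d\gtrsim\log(1/\eps)$. In comparison, the guarantee of \cite{askl} for the
high-dimensional equations requires $d\gtrsim\eps^{-2}$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & fixed $d\geq2$ & $d\geq p$\\
\midrule
Dimensionless ODEs of \cite{askl} & $2p$ & $2p$\\
Necessary and sufficient & $p^{1/(2d+3)+o(1)}$ & $\Theta(\log^2p)$\\
\bottomrule
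\end{tabular}
\caption{Order parameters needed to predict the risk of a network of width $p$
within $\tilde O(p^{-1/2})$, for $k=1$ (Corollary \ref{cor}).}
\end{table}

\paragraph{Related work ---}
Symmetry reductions of the mean-field equation appear in
\cite{abbe,hajjar,askl,berthier}. The width needed for a randomly sampled network
to follow its limit over long times is bounded from above in \cite{gwb} and from
below in \cite{wy}. Those results concern one approximation scheme, whereas our
lower bounds concern all stable schemes, on a fixed time interval.

The closest compression result is due to Wang, Luo, Poggio, Chuang and Ziyin
\cite{wlpcz}. By matching moments, they reduce a population of neurons in $\R^m$
to $O(\log^m(1/\eps))$ weighted ones. They assume that the trained output depends
analytically on the initial neurons, and their lower bound concerns weighted
particles tested against an adversarial symmetric function. We also match moments,
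but we derive the required regularity from the dynamics, and our lower bounds are
for actual learning curves. They show that the analytic rate fails in the setting
of \cite{askl}. Exact rather than approximate questions are studied in \cite{xszk},
which rules out a fixed finite-dimensional closure in an attention model, and in
\cite{yang}, on what the exact learning curve of a quadratic network identifies.
We know of no earlier lower bound on the size of an approximate description of the
dimensionless dynamics.

Several tools are borrowed. Our notion of size is essentially the Lipschitz width
of \cite{pw}, and the stability argument is Dobrushin's \cite{dobrushin}. Geometric
meshes come from $hp$ approximation \cite{gb}, and root-exponentially spaced nodes
from Newman \cite{newman}. The gain of half a power from randomising a quadrature
goes back to \cite{bakhvalov,haber}; it was used for static approximation by
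shallow networks in \cite{sx}.

\section{Setting}

The student is $f_W(x)=\frac1p\sum_{i=1}^p\sigma(w_i\cdot x)$, with the second
layer fixed as in \cite{askl}.

\paragraph{Data model:}
The input is $x\sim\mathcal N(0,I_d)$, and weights are scaled so that overlaps are
plain inner products. The teacher $f^\star$ depends only on $z=(x_1,\dots,x_k)$,
where $k<d$. We write $n=d-k$ for the number of irrelevant inputs. The risk is
$\cR(W)=\frac12\E(f_W-f^\star)^2$; label noise only adds a constant to it.

\paragraph{Training algorithm:}
The mean-field results of \cite{askl} concern the gradient flow
$\dot w_i=-p\nabla_{w_i}\cR$, which is the small-step limit of one-pass SGD. At
infinite width a neuron follows
\begin{equation}\label{eq:mf}
\dot w_t=\nabla\mathcal V(w_t)-\E_{w'}\nabla_1\mathcal U(w_t,w_t'),
\end{equation}
where $w'$ is an independent copy of $w$,
$\mathcal V(w)=\E[f^\star\sigma(w\cdot x)]$ and
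$\mathcal U(w,w')=\E[\sigma(w\cdot x)\sigma(w'\cdot x)]$.

\paragraph{Technical assumptions:}
We fix a horizon $T>0$ and a constant $K\geq4$.
\begin{assump}\label{as:act}
The activation is twice differentiable, and $|\sigma|$, $|\sigma'|$, $|\sigma''|$
and $|f^\star|$ are at most $K$.
\end{assump}
\begin{assump}\label{as:init}
The initial weights are independent copies of $su$. Here $u$ is uniform on
$\mathbb S^{d-1}$, and $s$ is independent of $u$ with an arbitrary law $\nu$ on
$[0,1]$.
\end{assump}
These are Assumptions 2 and 3 of \cite{askl}, with bounded initial norms. We call
a pair $(\sigma,f^\star)$ satisfying Assumption \ref{as:act} \emph{admissible}.
The risk along \eqref{eq:mf} is the \emph{learning curve} $\cR_\nu$. Curves are
compared in the supremum norm on $[0,T]$.

\section{The two regimes and the size of their descriptions}

\subsection{Main concepts}

\paragraph{Dimensionless dynamics:}
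For a neuron $w$, let $\theta=(m,r)=(w_{\leq k},|w_{>k}|)$. Let $\xi$ be the inner
product of two independent uniform points of $\mathbb S^{n-1}$. Given $\xi$, let
$G,G'$ be standard Gaussians with correlation $\xi$, independent of $z$. Set
\[
V(\theta)=\E[f^\star(z)\,\sigma(m\cdot z+rG)],\qquad
U(\theta,\theta')=\E[\sigma(m\cdot z+rG)\,\sigma(m'\cdot z+r'G')].
\]
For an initial law $\rho$ on $\mathbb B=\{|\theta|\leq1,\ r\geq0\}$, consider
\begin{equation}\label{eq:df}
\partial_t\theta_t(a)=F_t(\theta_t(a)),\quad \theta_0(a)=a,\qquad
F_t=\nabla V-\int\nabla_1U(\cdot,\theta_t(a))\,\rho(\dd a).
\end{equation}
The associated risk and its derivative are
\begin{equation}\label{eq:risk}
\begin{split}
\cR_\rho(t)&=\tfrac12\E[(f^\star)^2]-\int V(\theta_t)\,\dd\rho
+\tfrac12\iint U(\theta_t(a),\theta_t(a'))\,\rho(\dd a)\rho(\dd a'),\\
\dot\cR_\rho(t)&=-\int|F_t(\theta_t)|^2\,\dd\rho .
\end{split}
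\end{equation}
By invariance under rotations of the irrelevant inputs, \eqref{eq:mf} reduces to
\eqref{eq:df} \cite[Appendix C]{askl}. Thus $\cR_\nu=\cR_\rho$ when $\rho$ is the
law of $s\omega$, where $\omega=(u_{\leq k},\omega_\bot)$ and
$\omega_\bot=|u_{>k}|$. The case $d=\infty$ is defined by $\xi=0$ and
$\omega=(0,1)$.

When $\rho$ is finitely supported, \eqref{eq:df} is a system of $k+1$ ODEs per
atom. With $p$ atoms of equal mass it is the system (MF-ODE) of \cite{askl}, or
(HDMF-ODE) if $d=\infty$, up to a self-interaction term of order $1/p$.

\paragraph{Descriptions:}
A lower bound should not presuppose what the order parameters mean. We therefore
ask only that the learning curve can be recovered from them in a stable way.

\begin{definition}
A \emph{description} of size $N$ and condition number $L\geq1$ is a set
$Y\subset[-L,L]^N$ together with an $L$-Lipschitz map
$\Gamma:(Y,\|\cdot\|_\infty)\to C[0,T]$. It has \emph{accuracy} $\eps$ for
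$(\sigma,f^\star)$ if, for every $\nu$, some $y\in Y$ satisfies
$\|\Gamma(y)-\cR_\nu\|_\infty\leq\eps$. We write $N_d(\eps)$ for the least $N$ such
that every admissible pair has a description of size $N$, accuracy $\eps$ and
condition number $1/\eps$.
\end{definition}

Any system of $N$ ODEs with bounded initial data, a Lipschitz vector field and a
Lipschitz formula for the risk is a description of size $N$, with $y$ its initial
condition. A description may depend on $\sigma$, $f^\star$, $d$ and $\eps$, and the
rule that selects $y$ is arbitrary. Some bound on $L$ is needed to exclude
space-filling curves. Replacing $1/\eps$ by a higher fixed power changes none of
our rates.

If $Q$ learning curves are pairwise at distance at least $3\eps$, their parameters
$y$ are pairwise at distance at least $\eps/L$. Hence every description of accuracy
$\eps$ satisfies
\begin{equation}\label{eq:count}
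N\geq\frac{\log Q}{\log(1+2L^2/\eps)} .
\end{equation}

\subsection{The high-dimensional regime}

\begin{theorem}\label{thm:hd}
There are $c,C>0$, depending only on $K,k,T$, such that the following holds for all
small $\eps$.
\begin{enumerate}
\item[(a)] Let $C\log(1/\eps)\leq d\leq\infty$. For every $\nu$ there is a law
$\nu'$ with at most $C\log^2(1/\eps)$ atoms such that
$\|\cR_\nu-\cR_{\nu'}\|_\infty\leq\eps$ for all admissible pairs.
\item[(b)] Let $d=\infty$. There is an admissible pair with $k=1$, independent of
$\eps$, for which every description of accuracy $\eps$ has
\[ N\geq c\,\frac{\log^3(1/\eps)}{\log(L/\eps)} . \]
\end{enumerate}
In particular, $N_\infty(\eps)=\Theta(\log^2(1/\eps))$.
\end{theorem}

Appendix \ref{app:hd} contains the proof. For $d=\infty$, part (a) gives an
explicit system of ODEs, namely \eqref{eq:df} started from $\nu'$. By part (b), no
other choice of variables beats it in the worst case by more than a constant
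factor.

The two logarithms have different origins. The irrelevant inputs smooth the
activation of a neuron at scale $r$. Its trajectory is therefore analytic in its
initial norm, and each dyadic range of norms costs $\log(1/\eps)$ parameters. The
smoothing vanishes as $r\to0$, and $\log(1/\eps)$ such ranges matter. In the example
for (b), the student passes through a sequence of brief resonances with the
teacher. Each resonance writes one value of the Laplace transform of $s^2$ into the
learning curve.

\subsection{The finite-dimensional regime}

\begin{theorem}\label{thm:fd}
Fix $d>k$ and $\kappa\in(0,1)$. There are $c,C>0$, depending only on
$K,k,T,d,\kappa$, such that the following holds for all small $\eps$.
\begin{enumerate}
\item[(a)] For every admissible pair and every $\nu$, there is a law $\rho'$ on
$\mathbb B$ with at most $C(\eps^{-1}\log\eps^{-1})^{(k+1)/(d-k+1)}$ atoms such that
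$\|\cR_\nu-\cR_{\rho'}\|_\infty\leq\eps$.
\item[(b)] $N_d(\eps)\leq C\big(\eps^{-1}\log^{3/2}\eps^{-1}\big)^{2/(2(d-k)+5)}$.
\item[(c)] There is an admissible pair, depending on $\eps$ and with $f^\star$ a
function of $x_1$, for which every description of accuracy $\eps$ has
\[ N\geq c\,\frac{\eps^{-2(1-\kappa)/(2d+3)}}{\log(L/\eps)} . \]
\end{enumerate}
In particular, $N_d(\eps)=\eps^{-2/(2d+3)+o(1)}$ for $k=1$ and every $d\geq2$.
\end{theorem}

This is proved in Appendix \ref{app:fd}. Part (a) is again a system of weighted
neurons. The smaller description in (b) is not: it stores a law with few atoms and
a correction to that law's curve. Its role is to show that (c) is sharp.

The exponent can be read from the example. A component of $\sigma$ at frequency
$\lambda$ may have amplitude $\lambda^{-2}$. The teacher sees it only through
neurons within angle $1/\lambda$ of its own direction, and these form a fraction
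$\lambda^{-(d-1)}$ of the network. We superpose almost $\lambda$ waves on the radial
density, each of amplitude $\lambda^{-1/2}$, and the dynamics reads their signs one
after another. The curve then carries almost $\lambda$ bits at resolution
\[ \lambda^{-2}\cdot\lambda^{-(d-1)}\cdot\lambda^{-1/2}=\lambda^{-(2d+3)/2}. \]

\subsection{Back to finite width}

We use the following result of \cite{mmm}, in the form of \cite[Theorem C.1]{askl}.
With probability at least $1-e^{-\zeta^2}$ over the initialisation,
\begin{equation}\label{eq:mmm}
\sup_{t\leq T}|\cR(W(t))-\cR_\nu(t)|\leq
Ce^{CT}\,\frac{\sqrt{\log(pT)}+\zeta}{\sqrt p},
\end{equation}
with $C$ independent of $p$ and $d$. Let $\eps_p=p^{-1/2}\log p$. Say that a
description \emph{tracks} the network of width $p$ if, for every $\nu$, the curve
$\cR(W(\cdot))$ lies within $\eps_p$ of $\Gamma(Y)$ with probability at least $1/2$.

\begin{corollary}\label{cor}
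Let $k=1$ and $L=p$. In the worst case over admissible pairs, the least size of a
description that tracks the network is $p^{1/(2d+3)+o(1)}$ for fixed $d\geq2$, and
$\Theta(\log^2p)$ for $d\geq p$.
\end{corollary}

\begin{proof}
For large $p$, the network's curve is within $\eps_p/2$ of $\cR_\nu$ with
probability above $1/2$, by \eqref{eq:mmm}. If $d\geq p$, the same holds for the
$d=\infty$ curve, by Lemma \ref{lem:stab}(iii). So accuracy $\eps_p/2$ implies
tracking, and tracking implies accuracy $2\eps_p$. Apply Theorems \ref{thm:hd} and
\ref{thm:fd}.
\end{proof}

\section{Conclusion}

The dimensionless ODEs can be compressed far below one set of variables per neuron,
down to a limit set by the number of irrelevant inputs. Our lower bounds are
worst-case statements: they use activations with exactly the assumed regularity and
specially chosen radial laws. We have not determined the optimal size for a given
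analytic activation such as $\mathrm{erf}$, nor the exact finite-$d$ exponent for
$k\geq2$. It also remains open whether weighted neurons alone attain the optimal
size in finite dimension.

\appendix

\section{Stability of the dimensionless dynamics}

Constants depend only on $K,k,T$ unless stated otherwise. In this appendix $\xi$ may
have any symmetric law on $[-1,1]$.

By Assumption \ref{as:act}, $V$ and $U$ are bounded and have bounded Lipschitz
gradients. Hence \eqref{eq:df} has a unique solution, $F_t(\theta)$ is bounded and
Lipschitz in $(t,\theta)$, and $\dot\cR_\rho$ is Lipschitz. Since $V$ and $U$ are even
in $r$, we have $|\dot r_t|\leq Cr_t$, so that
\begin{equation}\label{eq:r}
c\,r_0\leq r_t\leq C\,r_0 .
\end{equation}
All trajectories from $\mathbb B$ stay in a half-ball $\mathbb B'$ of radius $C$. Let
$\mathcal H_\rho$ be the following family of functions of $a\in\mathbb B$, indexed by
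$t\leq T$ and $\theta\in\mathbb B'$:
\[
V(\theta_t(a)),\qquad U(\theta,\theta_t(a)),\qquad
\text{the coordinates of }\nabla_1U(\theta,\theta_t(a)),\qquad |F_t(\theta_t(a))|^2 .
\]
They are uniformly bounded and uniformly Lipschitz in $(a,t,\theta)$.

\begin{lemma}\label{lem:stab}
\begin{enumerate}
\item[(i)] Suppose that $|\int h\,\dd(\rho-\rho')|\leq\delta$ for all
$h\in\mathcal H_\rho$. Then $\|\cR_\rho-\cR_{\rho'}\|_{C^1}\leq C\delta$. In
particular, this distance is at most $CW_1(\rho,\rho')$.
\item[(ii)] Replacing $(V,U)$ by a pair of the same form that is $\delta$-close in
$C^1$ on $\mathbb B'$ changes $\cR_\rho$ by at most $C\delta$.
\item[(iii)] The curves $\cR_\nu$ in dimensions $d$ and $\infty$ differ by at most
$C/\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Mark the second flow with primes, and let
$D(t)=\sup_{a\in\mathbb B}|\theta_t(a)-\theta'_t(a)|$. In the definition of $F_t$, first
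replace $\rho$ (for (ii), the pair $V,U$), and then replace $\theta_t$ by $\theta_t'$.
This gives $|F_t-F'_t|\leq C(\delta+D(t))$ on $\mathbb B'$, so $D\leq C\delta$ by
Gr\"onwall's lemma. The same two replacements in \eqref{eq:risk}, one variable at a
time in the double integral, prove (i) and (ii).

For (iii), write $G'=\xi G+\sqrt{1-\xi^2}\,G''$ with $G''$ an independent Gaussian.
Setting $\xi=0$ changes $U$ and $\nabla_1U$ by at most $C\E|\xi|\leq C/\sqrt d$. Also
$\E|\omega-(0,1)|\leq C/\sqrt d$. Apply (i) and (ii).
\end{proof}

By (i), the map from the positions and masses of a law $\nu'$ with $J$ atoms to
$\cR_{\nu'}$ is $CJ$-Lipschitz. This justifies the condition number in our bounds on
$N_d(\eps)$. A teacher that depends only on $x_1$ is allowed for every $k$ and has
the same curves, so we prove the lower bounds with $k=1$.

We use two further facts. The first is Tchakaloff's theorem \cite{tchakaloff}: a
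finite positive measure on a compact set $X\subset\R^D$ has the same moments up to
degree $J$ as some positive measure with at most $\binom{J+D}{D}$ atoms in $X$. For
the second, let $\cas=\cos+\sin$ and $\psi(y)=e^{-y^2/2}$. Then
\begin{equation}\label{eq:cas}
\E\cas(y+rG)=\psi(r)\cas(y),\qquad
\E[\cas(w\cdot x)\cas(w'\cdot x)]=\psi(|w-w'|).
\end{equation}

\section{High-dimensional regime: proof of Theorem \ref{thm:hd}}\label{app:hd}

\subsection{Upper bound}

The events $|\xi|>1/2$ and $\omega_\bot<1/2$ have probability at most $Ce^{-cd}$. By
Lemma \ref{lem:stab} and the assumption on $d$, conditioning on their complements
changes each curve by at most $\eps/4$. We therefore assume $|\xi|\leq1/2$ and
$\omega_\bot\geq1/2$.

\paragraph{Analytic continuation.}
Fix a real $\theta'$. The functions $V$ and $U(\cdot,\theta')$, and the coordinates of
$\nabla_2U(\cdot,\theta')$, are averages over $\xi$ of functions of the form
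\[
\Psi(\theta)=\E\Big[\sigma\big(m\cdot z+r\xi G'+r\sqrt{1-\xi^2}\,G''\big)\,g(z,G')\Big],
\qquad \E g^2\leq C,
\]
with $z,G',G''$ independent. A derivative of $\Psi$ of order $i\leq2$ has the same
form, with $\sigma^{(i)}$ in place of $\sigma$ and an additional polynomial factor in
$(z,G',G'')$.

In each of these integrals, replace the variable $G''$ by the argument $y$ of
$\sigma$. Then $\theta$ enters only through the Jacobian $(r\sqrt{1-\xi^2})^{-1}$ and
through
\[ G''(\theta)=\frac{y-m\cdot z-r\xi G'}{r\sqrt{1-\xi^2}}, \]
and both are holomorphic. Let $\theta^0$ be real with $r^0>0$, and put
$G_0=G''(\theta^0)$. For complex $\theta$ with $|\theta-\theta^0|\leq c_0r^0$, we have
$|G''(\theta)-G_0|\leq Cc_0(|G_0|+|z|+|G'|)$. Therefore
\[
\big|e^{-G''(\theta)^2/2}\big|\leq e^{-G_0^2/2}\,e^{Cc_0(G_0^2+|z|^2+G'^2)} .
\]
For small $c_0$, the last factor times any fixed polynomial is square integrable
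under the standard Gaussian law of $(G_0,z,G')$. By Cauchy--Schwarz, $\Psi$ extends
holomorphically to this ball, and its derivatives up to order two are bounded by
$C$. In particular $F_t$ is holomorphic, bounded and $C$-Lipschitz there.

Now fix $s_0\in(0,1]$ and $\omega$. By \eqref{eq:r}, the real trajectory
$\theta_t(s_0\omega)$ has $r_t\geq cs_0$. For complex $s$, the solution started at
$s\omega$ stays within $e^{CT}|s-s_0|$ of this trajectory as long as it remains in the
balls centred on it. If $|s-s_0|\leq2c_1s_0$ with $c_1$ small, it never leaves them.
Thus, for each $h\in\mathcal H_\rho$, the function $s\mapsto\E_\omega h(s\omega)$ is
holomorphic and bounded by $C$ on this disc. Here $|F|^2$ is continued as $F\cdot F$.

\paragraph{Quadrature.}
By Cauchy's estimates, that function is within $C2^{-J}$ of a polynomial of degree
$J$ on $[(1-c_1)s_0,s_0]$. Partition $(2^{-J},1]$ into $O(J)$ intervals, each contained
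in one of this form. On each, replace $\nu$ by $J+1$ atoms with the same moments up
to degree $J$. Move the mass of $[0,2^{-J}]$ to $0$.

The resulting law $\nu'$ has $O(J^2)$ atoms and does not depend on
$(\sigma,f^\star)$. Lemma \ref{lem:stab}(i) applies with $\delta=C2^{-J}$, and taking
$J=\log_2(1/\eps)+O(1)$ proves (a). \qed

\subsection{Lower bound}

\paragraph{Construction.}
We may assume $T\leq1/4$. Let $A\geq26$ be a large constant. For $j\geq1$, draw
$\mu_j$ independently and uniformly from $[\frac T4,\frac T4(1+\frac1j)]$, and set
\[
\lambda_j=e^{A\sqrt j},\qquad \eta_j=j^{-2}\lambda_j^{-2},\qquad
\lambda_j^\star=\lambda_j\mu_j+1,\qquad \eta_j^\star=j^{-2}.
\]
Set all four quantities to $1$ for $j=0$, and define
\[
\sigma(y)=\sum_{j\geq0}\eta_j\cas(\lambda_jy),\qquad
f^\star(z)=\sum_{j\geq0}\eta_j^\star\cas(\lambda_j^\star z).
\]
This pair is admissible because $\sqrt2(1+\pi^2/6)<4$. We show that it satisfies (b)
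almost surely.

\paragraph{A reference trajectory.}
For $\nu=\delta_0$, all neurons follow one path $(\bar m_t,0)$. By \eqref{eq:cas}, the
corresponding field is $\nabla\Phi_t$, where
\[
\Phi_t(m,r)=\sum_i\eta_i\,\psi(\lambda_ir)\,g_t(\lambda_im),\qquad
g_t(y)=\sum_l\eta_l^\star\psi(y-\lambda_l^\star)-\sum_l\eta_l\psi(y-\lambda_l\bar m_t).
\]
As $A\to\infty$, we have $\dot{\bar m}=(1-\bar m)\psi(1-\bar m)+o(1)$, uniformly in
$\bar m\in[0,1/4]$ and in the $\mu_j$. The main term lies in $[0.56,0.61]$. We fix $A$
so large that $\frac12\leq\dot{\bar m}\leq1$ on $[0,T]$. Then $\bar m$ reaches each
$\mu_j$ at a unique time $t_j\leq T$.

Moreover,
\begin{equation}\label{eq:sweep}
\int_0^T(|g_t|+|g_t'|)(\lambda_i\bar m_t)\,\dd t\leq C/\lambda_i .
\end{equation}
Indeed, the argument of $\psi$ increases at speed at least $\lambda_i/4$ in every
teacher term, and in every student term with $\lambda_l\leq\lambda_i/2$. The other
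student terms have total weight at most $2\sum_l\eta_l\lambda_l/\lambda_i$.

\paragraph{Laws with small support.}
Let $\nu$ be supported on $[0,S]$. Define $\alpha_t$ by
$\dot\alpha_t=\partial_r^2\Phi_t(\bar m_t,0)\,\alpha_t$ and $\alpha_0=1$, so that
$\log\alpha_t$ is Lipschitz. We compare the true trajectories with
$\hat\theta_t(s)=(\bar m_t,\alpha_ts)$.

Since $|\E\sigma(y+rG)-\sigma(y)|\leq Kr^2/2$, the field generated by the
$\hat\theta_t(s)$ is $\nabla\Phi_t+O(S^2)$. With $r=\alpha_ts$, the defect
$e=\nabla\Phi_t(\hat\theta_t)-\partial_t\hat\theta_t$ equals
\[
e=\sum_i\eta_i\big(1-\psi(\lambda_ir)\big)
\big(-\lambda_ig_t'(\lambda_i\bar m_t),\ \lambda_i^2r\,g_t(\lambda_i\bar m_t)\big).
\]
The inequality $1-\psi(y)\leq\min(y,y^2)$ for $y\geq0$ gives both $|e|\leq CS$ and
\[ |e|\leq CS^2\sum_i\eta_i\lambda_i^3\,(|g_t|+|g_t'|)(\lambda_i\bar m_t). \]
By \eqref{eq:sweep}, $\int_0^T|e|\,\dd t\leq CS^2$. Gr\"onwall's lemma now gives
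$\theta_t=\hat\theta_t+O(S^2)$ uniformly in $s\leq S$, and hence
$\partial_t\theta_t=\partial_t\hat\theta_t+e+O(S^2)$. Inserting this in \eqref{eq:risk},
\begin{equation}\label{eq:expand}
\dot\cR_\nu(t)=-\dot{\bar m}_t^2+2\dot{\bar m}_t\sum_i\eta_i\lambda_i\,
g_t'(\lambda_i\bar m_t)\int\big(1-\psi(\lambda_i\alpha_ts)\big)\nu(\dd s)+O(S^2).
\end{equation}

\paragraph{Isolating one frequency.}
For a large integer $J$, put
\[
\Lambda=\lambda_J,\qquad S=J/\Lambda,\qquad B=\lfloor J/A\rfloor,\qquad
\mathcal J=\{J+1,\dots,J+B\}.
\]
We evaluate \eqref{eq:expand} at $t_j$ for $j\in\mathcal J$. The terms with $i\leq J/4$
contribute $O(S^2\Lambda^{1/2})$, and those with $i\geq4J$ contribute
$O(\Lambda^{-2})$. The remaining indices satisfy
$\sum\eta_i\lambda_i=O(\Lambda^{-1/2})$. For them we claim that, almost surely for all
large $J$,
\begin{equation}\label{eq:nonres}
g'_{t_j}(\lambda_i\mu_j)=e^{-1/2}j^{-2}\,\mathbf 1_{i=j}+O(\Lambda^{-1}).
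\end{equation}

The teacher term with $l=i=j$ equals $\eta_j^\star\psi'(-1)$, which is the main term.
The student terms with $\lambda_l>\lambda_i/2$ have total weight $O(\Lambda^{-1})$. It
suffices to show that in every other term the argument of $\psi'$ exceeds $J$ in
absolute value. This holds deterministically in the following cases:
\begin{itemize}
\item the other student terms, and the teacher term $l=0$, where it is at least
$c\Lambda^{1/2}$;
\item teacher terms with $l>9J$, where it is at least $c\Lambda^3$;
\item the teacher term with $l=j\neq i$, where it is at least $c\Lambda/\sqrt J$.
\end{itemize}
There remain the teacher terms with $1\leq l\leq9J$ and $l\neq j$. Given $\mu_l$, the
variable $\lambda_i\mu_j$ is uniform on an interval of length at least
$c\Lambda^{1/2}/J$. Hence $|\lambda_i\mu_j-\lambda_l^\star|\leq J$ has probability
$O(J^2\Lambda^{-1/2})$. There are $O(J^3)$ triples $(i,j,l)$, and
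$\sum_JJ^5e^{-A\sqrt J/2}<\infty$. The Borel--Cantelli lemma proves
\eqref{eq:nonres}. We fix a realisation for which it holds.

With $x_j=\lambda_j^2\alpha_{t_j}^2/2$ and $c_j=2e^{-1/2}\dot{\bar m}_{t_j}\geq1/2$, we
obtain
\begin{equation}\label{eq:laplace}
\dot\cR_\nu(t_j)=-\dot{\bar m}_{t_j}^2
+\frac{c_j}{j^4\lambda_j}\int\big(1-e^{-x_js^2}\big)\nu(\dd s)+O(J^2\Lambda^{-3/2}).
\end{equation}

\paragraph{Many separated curves.}
For $\vartheta\in[0,1]^{\mathcal J}$, define $\nu_\vartheta$ as follows. With
probability $\vartheta_l/B$, let $s^2$ be the minimum of $S^2$ and an exponential
variable of rate $x_l$. With the remaining probability, let $s=0$. Then
\[
\int\big(1-e^{-x_js^2}\big)\nu_\vartheta(\dd s)=\frac{(H\vartheta)_j}{B}+O(e^{-cJ^2}),
\qquad H_{jl}=\frac{x_j}{x_j+x_l}.
\]
The formula for the inverse of a Cauchy matrix \cite{schechter} gives
\[
(H^{-1})_{lj}=\frac{4x_l}{x_j+x_l}\,\Pi_j\Pi_l,\qquad
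\Pi_j=\prod_{i\in\mathcal J\setminus\{j\}}\frac{x_j+x_i}{x_j-x_i}.
\]
On $\mathcal J$ we have $\log(\lambda_{j+1}/\lambda_j)\geq A/\sqrt{8J}$ and
$|t_{j+1}-t_j|\leq C/J$. So $\log(x_{j+1}/x_j)\geq J^{-1/2}$ for large $J$, and
\[
\log|\Pi_j|\leq2\sum_{h\geq1}\log\coth\frac{h}{2\sqrt J}
\leq2\sqrt J\int_0^\infty\log\coth\frac y2\,\dd y=\frac{\pi^2}{2}\sqrt J .
\]
It follows that $\|Hv\|_\infty\geq e^{-\pi^2\sqrt J}\|v\|_\infty/(4B)$ for all $v$.

Restrict $\vartheta$ to the grid of mesh $e^{-\sqrt J}$, which has at least
$e^{B\sqrt J}$ points. Note that $\lambda_j\leq\Lambda e^{\sqrt J/2}$ on $\mathcal J$,
that $\pi^2+3/2<12$, and that $\Lambda^{-1/2}\leq e^{-13\sqrt J}$. By
\eqref{eq:laplace}, any two distinct grid points satisfy, for some $j$,
\[
|\dot\cR_{\nu_\vartheta}(t_j)-\dot\cR_{\nu_{\vartheta'}}(t_j)|
\geq e^{-12\sqrt J}\Lambda^{-1}-CJ^2\Lambda^{-3/2}\geq\Lambda^{-2}.
\]
Both derivatives are Lipschitz, so the two curves are at distance at least
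$c\Lambda^{-4}$.

Take the largest $J$ with $c\Lambda^{-4}\geq3\eps$. Then $\sqrt J\asymp\log(1/\eps)$,
and \eqref{eq:count} applies with $\log Q\geq B\sqrt J\geq c\log^3(1/\eps)$. This
proves (b). \qed

\section{Finite-dimensional regime: proof of Theorem \ref{thm:fd}}\label{app:fd}

Constants may now also depend on $d$ and $\kappa$.

\subsection{Upper bounds}

Mollifying $\sigma$ preserves Assumption \ref{as:act} and, by Lemma
\ref{lem:stab}(ii), changes all curves arbitrarily little. We may thus assume that
$\sigma$ is smooth with bounded derivatives. No constant will depend on its
derivatives of order above two.

\begin{lemma}\label{lem:smooth}
For $\theta,\theta'\in\mathbb B'$ with $r>0$, $i\in\{0,1\}$ and $2\leq j\leq n+2-i$,
\[ |D^jV(\theta)|+|D_1^jD_2^iU(\theta,\theta')|\leq Cr^{2-j}. \]
\end{lemma}

\begin{proof}
Condition on $\xi=\cos\phi$, and choose unit vectors $e,e'\in\R^2$ at angle $\phi$. Put
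$w=(m,re)$ and $w'=(m',r'e')$. Each entry of the derivative of $U$ is the average
over $\phi$ of
\[ \E[\sigma^{(j)}(w\cdot x)\,\sigma^{(i)}(w'\cdot x)\,P(x)],\qquad
x\sim\mathcal N(0,I_{k+2}), \]
where $P$ is a polynomial of bounded degree and coefficients. For a unit vector $v$,
Gaussian integration by parts gives
\[
(w\cdot v)\,\E[\sigma^{(j)}(w\cdot x)H(x)]
=\E\big[\sigma^{(j-1)}(w\cdot x)\big((v\cdot x)H-\partial_vH\big)\big].
\]
We apply this $j-2$ times. For the first $\min(j-2,2-i)$ steps take $v=(0,e)$. Each
costs $C/r$ and puts at most one more derivative on the second activation. For the
remaining $(j+i-4)_+$ steps take $v=(0,e'^\bot)$. Each costs $C/(r\sin\phi)$ and leaves
the second activation untouched. At the end, each activation carries at most two
derivatives.

There are at most $(n-2)_+$ steps of the second kind. They occur only if $n\geq3$,
and then $\phi$ has density proportional to $\sin^{n-2}\phi$, so the average over
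$\phi$ is finite. For $V$, the choice $v=(0,e)$ works at every step, since $f^\star$
depends only on $z$.
\end{proof}

\paragraph{Local polynomial approximation.}
Let $\ell=n+1$. By Lemma \ref{lem:smooth}, $|D^jF_t|\leq Cr^{1-j}$ for
$1\leq j\leq\ell$. Differentiate \eqref{eq:df} $j$ times in $a=(m_0,r_0)$. Apart from
the linear term $DF_t\,D^j\theta_t$, we get terms
$D^iF_t[D^{j_1}\theta_t,\dots,D^{j_i}\theta_t]$ with $i\geq2$ and $\sum_l j_l=j$.
Induction on $j$, with \eqref{eq:r} and Gr\"onwall's lemma, gives
$|D^j\theta_t(a)|\leq Cr_0^{1-j}$. The chain rule, Lemma \ref{lem:smooth} and the
symmetry of $U$ then yield
\[ |D^jh(a)|\leq Cr_0^{1-j}\qquad(h\in\mathcal H_\rho,\ 1\leq j\leq\ell). \]

Write $s=\varsigma^\ell$ and $\tilde h(\varsigma,\omega)=h(\varsigma^\ell\omega)$, for
$\varsigma\in[0,1]$ and $\omega\in\mathbb B$. This function is $C$-Lipschitz. Its
derivatives of order $\ell$ are bounded by
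\[ C\sum_{j=1}^\ell\varsigma^{j\ell-\ell}(\varsigma^\ell\omega_\bot)^{1-j}
\leq C\omega_\bot^{-n}. \]
Consider a set of diameter at most $1/M$. If it meets $\{\omega_\bot\leq1/M\}$,
approximate $\tilde h$ by a constant. Otherwise use a Taylor polynomial. In both
cases we get a polynomial $P$ of degree at most $n$ such that, on the set,
\begin{equation}\label{eq:taylor}
|\tilde h-P|\leq CM^{-1}(1+M\omega_\bot)^{-n}.
\end{equation}
The right side varies by at most a constant factor on the set. Since
$\mathbb P(\omega_\bot\leq y)\leq Cy^n$, its expectation over $\omega$ is at most
\[ \delta_M=CM^{-n-1}\log M. \]

\paragraph{Proof of (a).}
The pair $(\varsigma,\omega)$ lies in the product of $[0,1]$ and a $k$-dimensional
hemisphere. Partition this set into $O(M^{k+1})$ cells of diameter at most $1/M$. On
each cell, apply Tchakaloff's theorem with degree $n$. We obtain a law $\rho'$ with
$O(M^{k+1})$ atoms. By \eqref{eq:taylor} and Lemma \ref{lem:stab}(i), its curve is
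within $C\delta_M$ of $\cR_\nu$. Choose $M$ so that $C\delta_M\leq\eps$. \qed

\paragraph{Proof of (b).}
By Lemma \ref{lem:stab}(i), we may assume that $\nu$ has finite support. We view it
as a law of $\varsigma$. Apply \eqref{eq:taylor} for each fixed $\omega$ and average.
This shows that $\bar h(\varsigma)=\E_\omega\tilde h(\varsigma,\omega)$ is within
$\delta_M$ of a polynomial of degree at most $n$ on every interval of length $1/M$.

Cut $\nu$ at the multiples of $1/M$ and at its $M$-quantiles, splitting atoms if
needed. This writes $\nu=\sum_{i\leq2M}\nu_i$, where each $\nu_i$ has mass at most
$1/M$ and support of diameter at most $1/M$. The positive measures on the support of
$\nu_i$ that share its moments up to degree $n$ form a polytope. Each vertex has at
most $n+1$ atoms. Draw random vertices $\nu_i'$ independently, with
$\E\nu_i'=\nu_i$, and let $\nu'=\sum_i\nu_i'$.

For fixed $h$, the variables $\int\bar h\,\dd(\nu_i'-\nu_i)$ are independent, centred
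and bounded by $2\delta_M/M$. The family $\mathcal H_\rho$ has an $M^{-n-2}$-net of
size $M^C$. By Hoeffding's inequality and a union bound, some realisation satisfies
\[
\sup_{h\in\mathcal H_\rho}\Big|\int\bar h\,\dd(\nu'-\nu)\Big|
\leq C\delta_M\sqrt{\frac{\log M}{M}} .
\]
By Lemma \ref{lem:stab}(i), the derivative of $\cR_\nu-\cR_{\nu'}$ is at most
$CM^{-n-3/2}\log^{3/2}M$. This difference is therefore within
$CM^{-n-5/2}\log^{3/2}M$ of its piecewise linear interpolant at $M+1$ equally spaced
times.

Let $y$ list the atoms and masses of $\nu'$ and the $M+1$ interpolated values. Let
$\Gamma(y)$ be $\cR_{\nu'}$ plus the interpolant. This description has size and
condition number $O(M)$. Choosing $M$ to make the error at most $\eps$ proves (b).
\qed

\subsection{Lower bound}

Here $k=1$ and $n=d-1$, and we work with \eqref{eq:mf}, for which
$\dot\cR=-\E|\dot w_t|^2$. We write $O(\lambda^{-\infty})$ for a quantity that is
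$O(\lambda^{-q})$ for every $q$. We use non-stationary phase in the following form,
which follows from repeated integration by parts. If $\varphi$ and $g$ are bounded in
$C^\infty$ on a fixed interval, $g$ has compact support in it and $|\varphi'|\geq c$,
then $\int e^{i\lambda\varphi}g=O(\lambda^{-\infty})$.

\paragraph{Construction.}
Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[1,33]$ and equals $1$ on
$[2,32]$. For large $\lambda$ and a small constant $\eta>0$, set
\[
\tau(y)=\chi(y)\cos(\lambda\log y),\qquad
\sigma=\eta\cas+\lambda^{-2}\tau,\qquad f^\star(x)=\cas(x_1)+\tau(x_1).
\]
This pair is admissible for large $\lambda$. Let
$Z(w,w')=\E[\tau(w\cdot x)\tau(w'\cdot x)]$.

\begin{lemma}\label{lem:osc}
Let $\frac18\leq|w|,|w'|\leq1$. Write $w=(m,v)$, where $m$ is the component along $w'$
and $v\in\R^n$ is the orthogonal component.
\begin{enumerate}
\item[(i)] The gradient of $\E[\tau(w\cdot x)\cas(w'\cdot x)]$ in $(w,w')$ is
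$O(\lambda^{-\infty})$.
\item[(ii)] For every $q$, $|\nabla_1Z(w,w')|\leq C_q\lambda(1+\lambda|v|)^{-q}$.
\item[(iii)] For $w'=e_1$,
\[
\nabla_1Z(w,e_1)=\lambda\re\big[m^{i\lambda}\mathcal B(m,\lambda v)\big]
+O\big(\lambda^{1/4}(1+\lambda|v|)^{-n-1}\big),
\]
where
\[ \mathcal B(m,\zeta)=\frac im\int_{\R^n}(1,y)\,e^{i\zeta\cdot y/m}\mathcal A(m,y)\,\dd y . \]
The function $\mathcal A$ is smooth, independent of $\lambda$, supported in
$m\in[\frac1{33},33]$ and Schwartz in $y$. It satisfies $\mathcal A(m,0)>0$ for
$m\in[\frac18,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), condition on $w\cdot x=y$. The expectation becomes the integral of $\tau(y)$
against a smooth function of $(y,w,w')$, and non-stationary phase applies.

For (ii), take $w'$ along the first axis and substitute $x=(z,zy)$ with $z>0$. Put
$\varrho=m+v\cdot y$, so that $w\cdot x=\varrho z$. The product of the two cosines is
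\[
\tfrac12\cos\big(\lambda\log(\varrho/|w'|)\big)
+\tfrac12\cos\big(\lambda\log(\varrho|w'|z^2)\big).
\]
By non-stationary phase in $z$, the second term contributes $O(\lambda^{-\infty})$ to
$\nabla_1Z$. The first contributes
\begin{equation}\label{eq:Z}
\int(1,y)\,\partial_\varrho\Big[\cos\big(\lambda\log(\varrho/|w'|)\big)\,
\mathcal A(\varrho,y)\Big]\dd y,
\end{equation}
where
\[
\mathcal A(\varrho,y)=\frac1{2(2\pi)^{d/2}}\int_0^\infty\chi(\varrho z)\,\chi(|w'|z)\,
e^{-z^2(1+|y|^2)/2}z^n\,\dd z .
\]
This amplitude is smooth, compactly supported in $\varrho>0$ and Schwartz in $y$. The
derivative of the phase in $y$ along $v/|v|$ is $\lambda|v|/\varrho$. Each integration
by parts in that direction gains a factor $C/(\lambda|v|)$, which proves (ii).

For (iii), the stated properties of $\mathcal A$ follow from its formula. Up to
$O(1)$, the expression \eqref{eq:Z} equals
$\lambda\re\int i(1,y)\varrho^{i\lambda}\varrho^{-1}\mathcal A(\varrho,y)\,\dd y$.
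Replace $\varrho$ by $m$ in the amplitude, and $\log\varrho$ by $\log m+v\cdot y/m$ in
the phase. The amplitude changes by $O(|v||y|e^{-|y|^2/2})$. Where both amplitudes
are nonzero, the phase changes by $O(\lambda|v|^2|y|^2)$. The error in (iii) is thus
at most $C(1+\lambda|v|)^2$.

By (ii) and the rapid decay of $\mathcal B$, this error is also at most
$C_q\lambda(1+\lambda|v|)^{-q}$. Take the geometric mean of the two bounds with
weights $3/4$ and $1/4$, and $q=4n+10$.
\end{proof}

\paragraph{A reference flow.}
Fix a smooth probability density $\beta$ supported in $(\frac14,\frac12)$. Let
$\bar w_t=(\bar m_t,\bar v_t)$ be the flow \eqref{eq:mf} with $\tau$ removed and with
radial law $\beta(s)\dd s$, and let $\bar\cR$ be its curve. By \eqref{eq:cas}, its
velocity field is $\eta\nabla\psi(|w-e_1|)+O(\eta^2)$ in $C^1$. The flow is smooth,
does not depend on $\lambda$, and commutes with orthogonal maps of $v$. In particular
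$|\dot{\bar v}_t|\leq C|\bar v_t|$.

Let $m_t(s)$ be the first coordinate of the trajectory started at $se_1$, and put
$\varphi(t,s)=\log m_t(s)$. The function $(1-m)\psi(1-m)/m$ has a strictly negative
derivative on $(0,1)$. We may therefore fix $\eta$ so small that, for $t\leq T$ and
initial norms $s\in[\frac14,\frac12]$, every neuron moves by at most $1/8$ and
\begin{equation}\label{eq:twist}
\dot{\bar m}_t\geq c,\qquad \partial_s\varphi\geq c,\qquad
\partial_t\partial_s\varphi\leq-c .
\end{equation}

\paragraph{Encoding signs in the radial law.}
Let $M=\lfloor\lambda^{1-\kappa}\rfloor$ and $t_l=(l-1)T/M$. For
$\vartheta\in\{\pm1\}^M$, set
\[
\nu_\vartheta(\dd s)\propto\beta(s)\Big(1+\lambda^{-1/2}\sum_{l=1}^M\vartheta_l
\sin\big(\lambda\varphi(t_l,s)\big)\Big)\dd s .
\]
By Hoeffding's inequality on a grid of mesh $\lambda^{-2}$, the bracket lies in
$[\frac12,\frac32]$ for all $s$ for at least half of the sign vectors. We keep only
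those. By \eqref{eq:twist} and non-stationary phase, the normalising constant is
$1+O(\lambda^{-\infty})$, and
\begin{equation}\label{eq:invisible}
\int g\,\dd\nu_\vartheta=\int g\beta\,\dd s+O(\lambda^{-\infty})
\qquad\text{for $g$ bounded in }C^\infty .
\end{equation}

From now on $\E$ refers to the initial weight $w_0=su$ with $s\sim\nu_\vartheta$. We
start both the true flow $w_t$ and the reference flow map $\bar w_t$ at $w_0$. The
law of $\bar w_t$ has bounded density and bounded support. Hence, for every line $D$,
\begin{equation}\label{eq:tube}
\E\big(1+\lambda\operatorname{dist}(\bar w_t,D)\big)^{-n-1}\leq C\lambda^{-n}.
\end{equation}

\paragraph{Comparison with the true flow.}
Evaluate the right side of \eqref{eq:mf} on the trajectories $\bar w_t$. We claim
that the result is $\dot{\bar w}_t+P_t+\mathcal E_t$, where
\[
P_t=\lambda^{-1}\re\big[\bar m_t^{\,i\lambda}\mathcal B(\bar m_t,\lambda\bar v_t)\big],
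\qquad \E|\mathcal E_t|=O(\lambda^{-n-7/4}).
\]
There are four kinds of terms.
\begin{itemize}
\item Those without $\tau$ give $\dot{\bar w}_t+O(\lambda^{-\infty})$, by
\eqref{eq:invisible}.
\item Those with one factor $\tau$ are $O(\lambda^{-\infty})$, by Lemma
\ref{lem:osc}(i).
\item The student--student term $\lambda^{-4}\nabla_1Z$ has mean size
$O(\lambda^{-n-3})$, by Lemma \ref{lem:osc}(ii) and \eqref{eq:tube}.
\item The teacher--student term $\lambda^{-2}\nabla_1Z(\bar w_t,e_1)$ gives $P_t$ and
the stated error, by Lemma \ref{lem:osc}(iii) and \eqref{eq:tube}.
\end{itemize}

The force $P_t$ oscillates in time. Integrate by parts in $t$, using
$\dot{\bar m}_t\geq c$, $|\dot{\bar v}_t|\leq C|\bar v_t|$ and the rapid decay of
$\mathcal B$. This gives
\[ \Big|\int_0^tP_{t'}\,\dd t'\Big|\leq C\lambda^{-2}(1+\lambda|\bar v_0|)^{-n-1}, \]
which has mean $O(\lambda^{-n-2})$. The Lipschitz constants in \eqref{eq:mf} depend
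only on $K$. Gr\"onwall's lemma therefore yields
$\E|w_t-\bar w_t|=O(\lambda^{-n-7/4})$, and the same bound follows for
$\E|\dot w_t-\dot{\bar w}_t-P_t|$. Using also $\E|P_t|^2=O(\lambda^{-n-2})$ and
\eqref{eq:invisible}, we find
\begin{equation}\label{eq:response}
\dot\cR_{\nu_\vartheta}(t)=\dot{\bar\cR}(t)-2\,\E[\dot{\bar w}_t\cdot P_t]
+O(\lambda^{-n-7/4}).
\end{equation}

\paragraph{Averaging over directions.}
Fix $s$, and consider the cap of directions $u=(\sqrt{1-|y|^2},y)$ with $|y|\leq1/2$.
Outside it, either $\bar m_t<0$ or $|\bar v_t|\geq c$, so $P_t=O(\lambda^{-\infty})$.
Inside it, smoothness and symmetry give
\[
\bar m_t=m_t(s)+O(|y|^2),\qquad \bar v_t=\big(\alpha_t(s)+O(|y|^2)\big)y,\qquad
\dot{\bar w}_t=\dot m_t(s)e_1+O(|y|),
\]
with $\alpha_t(s)$ smooth and positive. The density of $y$ is $c_d+O(|y|^2)$ with
$c_d>0$.

Substitute $y=\zeta/\lambda$. By the rapid decay of $\mathcal B$, dropping all these
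remainders costs $O(\lambda^{-n-2})$. By Fourier inversion, the first coordinate of
$\int\mathcal B(m,\alpha\zeta)\,\dd\zeta$ is
$\frac im(2\pi m/\alpha)^n\mathcal A(m,0)$. Hence
\[
\E_u[\dot{\bar w}_t\cdot P_t]=-\lambda^{-n-1}b(t,s)\sin\big(\lambda\varphi(t,s)\big)
+O(\lambda^{-n-2}),
\]
where $b=c_d(\dot m_t/m_t)(2\pi m_t/\alpha_t)^n\mathcal A(m_t,0)$ is smooth and
positive. Equation \eqref{eq:response} becomes
\begin{equation}\label{eq:read}
\dot\cR_{\nu_\vartheta}(t)-\dot{\bar\cR}(t)=2\lambda^{-n-1}
\int b(t,s)\sin\big(\lambda\varphi(t,s)\big)\,\nu_\vartheta(\dd s)+O(\lambda^{-n-7/4}).
\end{equation}

\paragraph{Reading the signs.}
Let $t\in[t_j,t_j+c_2/\lambda]$ for a small constant $c_2$, and insert the density of
$\nu_\vartheta$ in \eqref{eq:read}. The phases that appear are
$\lambda\varphi(t,\cdot)$ and $\lambda(\varphi(t,\cdot)\pm\varphi(t_l,\cdot))$. The first
phase and the sums contribute $O(\lambda^{-\infty})$, since $\partial_s\varphi\geq c$.

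For $l\neq j$, the quotient $(\varphi(t,\cdot)-\varphi(t_l,\cdot))/(t-t_l)$ is bounded in
$C^\infty$ and has derivative at most $-c$, by \eqref{eq:twist}. Since
$\lambda|t-t_l|\geq c\lambda^\kappa$, these differences also contribute
$O(\lambda^{-\infty})$. Only the difference with $l=j$ remains, and its cosine is at
least $1/2$ if $c_2$ is small. Therefore
\[
\vartheta_j\big(\dot\cR_{\nu_\vartheta}(t)-\dot{\bar\cR}(t)\big)\geq c\lambda^{-n-3/2}
\qquad\text{for }t\in[t_j,t_j+c_2/\lambda].
\]

If $\vartheta_j\neq\vartheta_j'$, integrating over this interval shows that
$\|\cR_{\nu_\vartheta}-\cR_{\nu_{\vartheta'}}\|_\infty\geq c\lambda^{-n-5/2}$. We have
found $2^{M-1}$ learning curves at pairwise distance at least
$c\lambda^{-(2d+3)/2}$. Choose $\lambda$ so that this distance equals $3\eps$, and
apply \eqref{eq:count}. This proves (c). \qed

\end{document}
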